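# On the fluctuations of Dykstra's algorithm: a characterization of Hilbert spaces up to isomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine in which Banach spaces Dykstra's algorithm with Bregman projections can have a bound on its number of $\varepsilon$-fluctuations that is independent of the sets. We consider Legendre functions that, on some ball, are uniformly convex and have a uniformly continuous gradient. A reflexive space carries such a function with a fluctuation bound if and only if it is isomorphic to a Hilbert space. In every other space, and for every such function, the bound already fails for one fixed $\varepsilon$ and pairs of intersecting polytopes. Within the same class of functions, the quadratic conditions of Pinto and Pischke hold near a point exactly when there is a local fluctuation bound after adjoining Hilbert space variables. Finally, we give an Orlicz space in which the algorithm has a uniform rate of metastability but no uniform fluctuation bound.

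**Keywords:** Dykstra's Algorithm; Bregman Projections; Fluctuations; Metastability; Type and Cotype

**MSC2020 Classification:** 41A65; 46C15; 90C25; 03F10

## 1. Introduction

Let $X$ be a real reflexive Banach space and let $C_1,\dots,C_m\subseteq X$, $m\ge2$, be closed convex sets with nonempty intersection $C$. A Legendre function $f$ on $X$ defines the Bregman distance
$$D_f(x,y):=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle .$$
The best approximation problem asks for the minimizer of $D_f(\cdot,x_0)$ over $C$. Dykstra's algorithm approaches it one set at a time. Extend $(C_n)$ periodically, put $q_{1-m}=\dots=q_0:=0$, and define for $n\geq 1$
$$\text{(DB)}\qquad x_n:=\operatorname*{argmin}_{x\in C_n}\big(f(x)-\langle x,\nabla f(x_{n-1})+q_{n-m}\rangle\big),\qquad q_n:=\nabla f(x_{n-1})+q_{n-m}-\nabla f(x_n).$$

For $f=\|\cdot\|^2/2$ the method is due to Dykstra [8], and its strong convergence in Hilbert spaces to Boyle and Dykstra [6]. Censor and Reich [7] and Bauschke and Lewis [5] developed the Bregman version in finite dimensions. Building on [15], Pinto and Pischke treated infinite dimensions under the conditions
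$$\text{(C1)}\quad D_f(x,y)\ge\theta\|x-y\|^2,\qquad\qquad\text{(C2)}\quad\|\nabla f(x)-\nabla f(y)\|\le\Theta\|x-y\| .$$

**Theorem 1.1** ([16])**.** *Let $f$ be a co-finite Legendre function, Fréchet differentiable on $\operatorname{int}\operatorname{dom}f$, that satisfies (C1) and (C2) on each bounded subset of $\operatorname{int}\operatorname{dom}f$. Suppose that the functions $D_f(x,\cdot)$ have bounded level sets and that $C$ meets $\operatorname{int}\operatorname{dom}f$. Then $(x_n)$ converges strongly to the best approximation, with an explicit uniform rate of metastability.*

A rate of metastability bounds, in terms of $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, some $n$ for which $x_n,\dots,x_{n+g(n)}$ are $\varepsilon$-close to each other. The next stronger kind of information is a bound on how often the sequence can move by more than $\varepsilon$; see Kohlenbach and Safarik [10]. For the mean ergodic theorem, Avigad and Rute [1] obtained such *fluctuation bounds* in all uniformly convex spaces.

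Pinto and Pischke ask whether their theorem has instances outside Hilbert spaces [16, Remark 2.4]. Classical results [9, 11] show that (C1) and (C2) force $X$ to be isomorphic to a Hilbert space. This concerns only the hypotheses, and leaves open whether the algorithm itself needs Hilbert geometry. Known results for subspaces of uniformly convex and uniformly smooth spaces [2, 14] impose regularity on the sets, so they do not settle this.

We show that for fluctuation bounds it does. Replace (C1) and (C2) by their qualitative forms on a closed ball $B\subseteq\operatorname{int}\operatorname{dom}f$:

**(U)** $\nabla f$ is uniformly continuous on $B$, and $D_f(x,y)\ge\psi(\|x-y\|)$ for distinct $x,y\in B$, where $\psi:(0,\infty)\to(0,\infty)$ is nondecreasing.

Our main result is the following. The standing assumptions on $f$ are listed in Section 2.

**Theorem 1.2.** *Suppose that $X$ is not isomorphic to a Hilbert space and that $f$ satisfies (U) on $B$. Then there is $\varepsilon>0$ with the following property. For every $n$ there are intersecting polytopes $C_1,C_2\subseteq B$ and $x_0\in B$ such that the sequence generated by* (DB) *has $n$ $\varepsilon$-fluctuations.*

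Conversely, (C1) and (C2) give a bound of order $m/\varepsilon^2$ by a short argument (Proposition 3.2). Together these results characterize Hilbert spaces up to isomorphism (Corollary 3.5). The same construction shows that, under (U), conditions (C1) and (C2) are locally necessary for a bound that survives adjoining Hilbert space variables (Theorem 3.6). Fluctuation bounds cannot be replaced by rates of metastability in the characterization (Theorem 3.7).

The difficulty in Theorem 1.2 is that $f$ is arbitrary and $X$ may be very close to a Hilbert space. We first use the Dvoretzky–Milman theorem to pass to a limit function with rotational symmetry. Kwapień's theorem then gives two nearby circles on which this function has very different curvature in one direction. By switching between the circles, the algorithm can travel along them as far as we wish while its dual objective hardly changes. The orbit spends long periods at vertices, a phenomenon studied as *stalling* in [4].

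## 2. Assumptions and lemmas

Throughout, $f$ is a proper, lower semicontinuous, convex and co-finite Legendre function in the sense of [3], Fréchet differentiable on $\operatorname{int}\operatorname{dom}f$. Balls have positive radius. A polytope is the convex hull of finitely many points.

**Definition 2.1.** A sequence has $n$ *$\varepsilon$-fluctuations* if there are $i_1<j_1\le i_2<j_2\le\dots\le i_n<j_n$ with $\|x_{i_k}-x_{j_k}\|>\varepsilon$ for all $k$.

We say that $f$ *has a fluctuation bound on $B$* if, for all $m$ and $\varepsilon$, the number of $\varepsilon$-fluctuations of (DB) is bounded uniformly over $x_0\in B$ and closed convex $C_1,\dots,C_m\subseteq B$ with a common point. The bound may depend on $f$ and $B$ in any way and need not be computable.

**Example 2.2.** If $X$ is uniformly convex and uniformly smooth, then $\|\cdot\|^p/p$ satisfies (U) on every ball, for each $1<p<\infty$.

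Under (U), both $\nabla f$ and $D_f$ are bounded on $B$. Adding an affine function to $f$ does not change the iterates. If $x_0$ and the sets lie in an affine subspace, the iterates depend only on the restriction of $f$ to it. For polytopes, (DB) therefore makes sense for any convex $C^1$ function on a finite-dimensional neighbourhood of the data, if we allow a choice among minimizers.

**Lemma 2.3.** *Fix polytopes and a starting point in a finite-dimensional space. Let $G_i$ and $G$ be convex $C^1$ functions near the convex hull of these data, with $G$ strictly convex. Suppose that $G_i\to G$ and $\nabla G_i\to\nabla G$ uniformly on this hull along an ultrafilter. Then, for each $n$, the $n$-th iterates for $G_i$ converge to the $n$-th iterate for $G$.*

*Proof.* Use induction on $n$ for the pair $(x_n,q_n)$. The objectives at step $n$ converge uniformly on a compact set, and the limit objective has a unique minimizer. □

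Let $c_{00}$ be the space of finitely supported sequences $t=(t_1,t_2,\dots)$ with the Euclidean norm $|t|$. Give $X\times c_{00}$ the norm $\|y\|+|t|$.

A *radial function* is a convex, Fréchet differentiable function
$$G(y,t)=F(y,|t|)$$
on the open ball of some radius $R$ about $0$ in $X\times c_{00}$, which satisfies (U) there and has $G(0)=0$ and $\nabla G(0)=0$. By symmetry and strict convexity,
$$\nabla_tG(y,t)=c(y,t)\,t,\quad\text{where $c$ is continuous and positive for }t\ne0. \tag{1}$$

We use two classical theorems (see [13]). By Dvoretzky's theorem, every infinite-dimensional Banach space contains 2-isomorphic copies of all $\ell_2^k$. By Milman's theorem, a given number of functions with a given Lipschitz constant on the sphere of $\ell_2^k$ all oscillate by at most $1/n$ on the sphere of some $n$-dimensional subspace, provided $k$ is large enough.

**Lemma 2.4.** *Let $X$ be infinite-dimensional. Let $f$ satisfy (U) on the ball of radius $R$ about $0$, with $f(0)=0$ and $\nabla f(0)=0$. There are linear maps $S_i:X\times c_{00}\to X$ of norm at most $1$ and an ultrafilter such that:*

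1. *$G:=\lim_i f\circ S_i$ is a radial function;*
2. *on compact finite-dimensional subsets of its domain, the functions and their restricted gradients converge uniformly;*
3. *$\lim_i\|S_ix\|\ge\|x\|/5$ for every $x$.*

*Proof.* The indices are pairs $i=(A,n)$, where $A\subseteq X\times[0,\infty)$ is finite and $n\ge1$. Take an ultrafilter containing the tails of this directed set.

For each $(y,\varrho)\in A$ choose a norming functional for $y$. Apply the two theorems in the common kernel of these functionals. This gives $T_i:\ell_2^n\to X$ with $|t|/2\le\|T_it\|\le|t|$ such that, for $(y,\varrho)\in A$:

- $\|y+T_it\|\ge\|y\|$ for all $t$;
- if $\|y\|+\varrho<R$, then $f(y+T_it)$ oscillates by at most $1/n$ on $\{|t|=\varrho\}$.

Extend $T_i$ by zero on the remaining coordinates and put $S_i(y,t):=y+T_it$. For fixed $x=(y,t)$ we eventually have $\|y\|\le\|S_ix\|$ and $|t|\le4\|S_ix\|$. This proves the third claim.

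The limit $G$ is convex and depends on $t$ only through $|t|$. The functionals $S_i^*\nabla f(S_ix)$ are bounded and have a common modulus of continuity in $x$. Their pointwise limit is therefore the gradient of $G$, and it is uniformly continuous. Equicontinuity gives the second claim. Finally,
$$D_G(x,x')=\lim_iD_f(S_ix,S_ix')\ge\psi(\|x-x'\|/5).\qquad\square$$

Now let $G$ be any radial function. Write $\psi$ for its modulus and $D:=D_G$. Put $u(\varphi):=(\cos\varphi,\sin\varphi,0,\dots)$. Call $\rho\in(0,R/4)$ *admissible* if
$$3R\,\|\nabla G(0,\rho u(0))\|<\psi(R/2).$$
All small $\rho$ are admissible. Fix one and define, for $y$ near $0$,
$$\nu:=\partial_\varrho F(0,\rho)>0,\qquad F_\rho(y):=F(y,\rho),\qquad H(y):=\min_{0\le\varrho\le2\rho}\big(F(y,\varrho)-\nu\varrho\big).$$

The minimizer $\varrho(y)$ tends to $\rho$ as $y\to0$. The function $H$ is convex and is touched from above at $y$ by $F(\cdot,\varrho(y))-\nu\varrho(y)$. Hence $H$ is differentiable, with $\nabla H(y)=\nabla_yF(y,\varrho(y))$. It follows that $D_H(y,y')$ is the Bregman distance for $G$ between the corresponding minimizers, so $D_H(y,y')\ge\psi(\|y-y'\|)$.

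The *mean curvature* of a differentiable function $g$ on a segment $[y,y']$ will mean the quotient
$$\langle y-y',\nabla g(y)-\nabla g(y')\rangle/\|y-y'\|^2 .$$
We call $G$ *degenerate at $\rho$* if one of the following holds:

**(D1)** every neighbourhood of $0$ contains segments on which $F_\rho$ has arbitrarily small mean curvature;

**(D2)** every neighbourhood of $0$ contains segments on which $H$ has arbitrarily large mean curvature.

**Lemma 2.5.** *If $X$ is not isomorphic to a Hilbert space, then $G$ is degenerate at $\rho$.*

*Proof.* Suppose that (D1) and (D2) both fail. We show by a standard stopping argument that $X$ has type 2 and cotype 2. By Kwapień's theorem [11], $X$ is then isomorphic to a Hilbert space.

Put $g_1:=D_{F_\rho}(\cdot,0)$ and $g_2:=D_H(\cdot,0)$. There are $d,\mu,K>0$ such that, for $\|y\|,\|z\|\le d$, the second difference $g_i(y+z)+g_i(y-z)-2g_i(y)$ is at least $\mu\|z\|^2$ for $i=1$ and at most $K\|z\|^2$ for $i=2$.

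Let $z_1,\dots,z_n$ have norm at most $d$, and let $Z_k$ be their partial sums with independent random signs. Let $A$ be the event $\max_k\|Z_k\|>d$. Stop at the first $k$ with $\|Z_k\|>d$, or at $n$ if there is none, and call the stopped sum $Z$. Then
$$\mathbb E g_1(Z)\ge\frac\mu2\big(1-\mathbb P(A)\big)\sum_k\|z_k\|^2,\qquad \psi(d)\,\mathbb P(A)\le\mathbb E g_2(Z)\le\frac K2\sum_k\|z_k\|^2 .$$

If $\mathbb E\|Z_n\|=d/2$, then all $\|z_k\|\le d/2$, and Doob's inequality gives $\mathbb P(A)\le1/2$. Since $g_1$ is bounded, so is $\sum\|z_k\|^2$. By homogeneity, $X$ has cotype 2.

By the Kahane and Paley–Zygmund inequalities, $\|Z_n\|\ge\mathbb E\|Z_n\|/2$ with probability at least some absolute positive constant. If $\sum\|z_k\|^2$ is below a suitable fixed threshold, $\mathbb P(A)$ is less than this constant, and so $\mathbb E\|Z_n\|\le2d$. Thus $X$ has type 2. □

Degeneracy produces the two circles mentioned in the introduction.

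**Lemma 2.6.** *Let $G$ be degenerate at $\rho$, let $\Gamma>0$, and let $\chi>0$ be small. There are $y^+\in X$, a unit vector $e\in X$, $\omega\in\mathbb R$ and $\mu>0$ such that $y^+$ and $y^-:=y^++\omega\chi e$ have norm at most $\chi$ and the following holds. Put*
$$w^+(\varphi):=\big(y^+,\varrho(y^+)u(\varphi)\big),\qquad w^-(\varphi):=\big(y^-,\sqrt{\rho^2-\chi^2}\,u(\varphi)+(0,0,\chi,0,\dots)\big),$$
*and $a(y^++se,t):=s-\omega t_3$. Then $a(w^\pm(\varphi))=0$, and for every $\varphi$:*

1. *$D\big(w^-(\varphi)+(se,0),\,w^-(\varphi)\big)\le\mu s^2$ for all small $|s|$;*
2. *$D(x,w^+(\varphi))\ge\Gamma\mu\,a(x)^2$ for all $x\in(y^++\mathbb Re)\times c_{00}$ near $w^+(\varphi)$.*

*Proof.* Consider a strictly convex $C^1$ function on a segment, with mean curvature $S$. Apply Lebesgue's differentiation theorem to its derivative and to the inverse of its derivative. We obtain an interior point where the difference quotients of the derivative have upper limit at most $S$, and one where they have lower limit at least $S$. For small displacements $s$, the Bregman distance is at most $Ss^2$ from the first point and at least $Ss^2/4$ from the second.

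Take two segments on a common line with direction $e$, such that $F_\rho$ has mean curvature $\mu$ on the first and $H$ has mean curvature $K$ on the second. The observation gives a point $y^-$ on the first segment satisfying claim 1. It also gives $y^+$ on the second with $D_H(y^++se,y^+)\ge Ks^2/4$ for small $s$. Define $\omega$ by $y^-=y^++\omega\chi e$. For $x=(y^++se,t)$ near $w^+(\varphi)$,
$$D(x,w^+(\varphi))\ge D_H(y^++se,y^+)+\nu\big(|t|-t\cdot u(\varphi)\big)\ge\frac{Ks^2}4+\frac{\nu t_3^2}{4\rho}\ge\frac{a(x)^2}{4/K+4\rho\omega^2/\nu}.$$
It remains to choose the segments so that $\mu(1/K+\omega^2)$ is arbitrarily small, with $\chi$ fixed.

Under (D1), take the first segment within $\chi/2$ of $0$, with $\mu$ as small as we wish. Take a second segment of length $\chi/2$ starting on the first. Then $|\omega|\le2$ and $K\ge\psi(\chi/2)/\chi^2$.

Under (D2), take the second segment within $\chi/2$ of $0$, with $K$ as large as we wish, and choose $y^+$ on it. Take the first segment to start at $y^+$ and have length $K^{-1/2}$. Then $\mu\le2K^{1/2}\sup\|\nabla G\|$ and $\omega^2\le1/(K\chi^2)$. □

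We call the points $w^-(\varphi)$ *soft* and the points $w^+(\varphi)$ *stiff*.

## 3. Main results

### 3.1. A fundamental inequality and the upper bound

Let $(x_n)$ be generated by (DB). Take $p\in C\cap\operatorname{int}\operatorname{dom}f$ and $b\ge D_f(p,x_0)$. Put $I_n:=\{n-m+1,\dots,n\}$ and
$$a_n:=\|x_n-x_{n-1}\|,\qquad E_n:=D_f(x_n,x_0)+\sum_{k\in I_n}\langle x_n-x_k,q_k\rangle ,$$
where terms with $k\le0$ are zero. The number $E_n$ is the value of the dual objective. The next lemma rearranges the identity underlying [5, 6, 16].

**Lemma 3.1.** *We have $0=E_0\le E_n\le b$ and $E_n-E_{n-1}\ge D_f(x_n,x_{n-1})$. Moreover, for $s\ge m$ and $n\ge0$,*
$$D_f(x_s,x_n)\le E_s-E_n+\Big(\sum_{j\in I_s}a_j\Big)\sum_{\min(s,n)<j\le\max(s,n)}\|\nabla f(x_j)-\nabla f(x_{j-1})\|. \tag{2}$$

*Proof.* The definition gives $\sum_{k\in I_n}q_k=\nabla f(x_0)-\nabla f(x_n)$, and $\langle z-x_k,q_k\rangle\le0$ for $z\in C_k$. By the three-point identity,
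$$E_n+D_f(z,x_n)=D_f(z,x_0)+\sum_{k\in I_n}\langle z-x_k,q_k\rangle .$$
The choices $z=p$ and $z=x_{n+1}$ give the first assertions.

Now take $z=x_s$. For $k\in I_s$ let $k'\in I_n$ be congruent to $k$ modulo $m$. Since $\langle x_k-x_{k'},q_{k'}\rangle\le0$,
$$E_n+D_f(x_s,x_n)-E_s\le\sum_{k\in I_s}\langle x_s-x_k,\,q_{k'}-q_k\rangle .$$
Inequality (2) follows from $q_j-q_{j-m}=\nabla f(x_{j-1})-\nabla f(x_j)$. □

The following estimate is a nonlinear counterpart of Sakai's inequality for products of orthogonal projections [17].

**Proposition 3.2.** *If (C1) and (C2) hold on a set containing the iterates, then*
$$\|x_n-x_l\|^2\le\frac{4m\Theta}{\theta^2}\,(E_n-E_l)\qquad(l<n).$$
*In particular, there are at most $4m\Theta b/(\theta\varepsilon)^2$ $\varepsilon$-fluctuations.*

*Proof.* We may assume that the sequence is not constant, so that $\Theta\ge\theta$. Put $E:=E_n-E_l$. Then $\sum_{l<j\le n}a_j^2\le E/\theta$. If $n-l<m$, apply the Cauchy–Schwarz inequality.

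Otherwise $\{l+1,\dots,n\}$ contains at least $(n-l)/(2m)$ disjoint blocks $I_s$. Choose one with the least sum of $a_j^2$. Then
$$\sum_{j\in I_s}a_j\le m\sqrt{\frac{2E}{\theta(n-l)}},\qquad\sum_{l<j\le n}a_j\le\sqrt{\frac{(n-l)E}\theta}.$$
Adding (2) for the pairs $(s,l)$ and $(s,n)$ gives
$$\frac\theta2\|x_n-x_l\|^2\le D_f(x_s,x_l)+D_f(x_s,x_n)\le E+\frac{\sqrt2\,m\Theta E}\theta\le\frac{2m\Theta E}\theta.\qquad\square$$

### 3.2. Orbits with many fluctuations

This subsection contains the main construction.

**Proposition 3.3.** *Let the radial function $G$ be degenerate at an admissible $\rho$. For every $n$, its domain contains two intersecting polytopes and a starting point for which* (DB)*, run with $G$, has $n$ $\rho$-fluctuations.*

The proof has five steps. There will be one dual coordinate $\alpha$ for the direction $a$ of Lemma 2.6, and one coordinate $\beta_j$ for each stage of the orbit. Growth of $\alpha$ at stiff points will make the vertices of earlier stages inactive. The vertices of later stages will stay inactive until $\beta_j$ has grown, which happens at soft points.

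**Step 1: The constants.** Put $w(\varphi):=(0,\rho u(\varphi))$ and $b_0:=\nu\rho$. Let $x^*$ be $\nabla G(w(0))$ plus the functional $(y,t)\mapsto2\nu t_1$. Let $h:=G-x^*+\text{const}$, normalized by $h(w(0))=0$. By symmetry,
$$\begin{gathered}D(w(\varphi),w(\varphi'))=b_0(1-\cos(\varphi-\varphi')),\qquad h(w(\varphi))=3b_0(1-\cos\varphi),\\ \langle w(\varphi)-w(0),\nabla h(w(0))\rangle=2b_0(1-\cos\varphi).\end{gathered} \tag{3}$$
On the disc $\mathcal D:=\operatorname{conv}\{w(\varphi):\varphi\in\mathbb R\}$, the quantity $D(0,x)$ is a nondecreasing function of $\|x\|$. Hence
$$h(0)-D(0,x)\ge h(0)-D(0,w(0))=2b_0\qquad(x\in\mathcal D). \tag{4}$$

Set $\zeta:=b_0/100$ and $\varphi_0:=\arccos(0.99)$. Choose angles $\varphi_1,\dots,\varphi_N\in[\varphi_0,\pi]$ that proceed from $\varphi_0$ to $\pi/2$ and then cross between $\pi/2$ and $\pi$ a total of $n$ times, in steps of size $O(1/N)$.

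Let $\delta>0$ be the largest value of $D$ between two points in the convex hull of three consecutive $w(\varphi_j)$, and put $\kappa:=20\delta$. Continuity of $\nabla G$ gives $N\delta\to0$ as $N\to\infty$. Fix $N$ so large that $N\kappa\le\zeta$ and
$$h(z)\le4\zeta,\qquad D(w(0),z)\le2\zeta,\qquad\langle z-x,\nabla h(x)\rangle\ge-\zeta \tag{5}$$
for all $z\in[w(\varphi_0),w(\varphi_1)]$ and $x\in[w(0),w(\varphi_0)]$. This is possible by (3), since $h$ increases along the latter chord.

Let $K_0$ bound $D(z,x)$ and $|\langle z-x,\nabla h(x)\rangle|$ on $\mathcal D$. Put $M:=10(K_0+2b_0)$. Choose $Q\ge301$ with $0.9Q\kappa>K_0+6\zeta$, and put $\sigma_j:=Q^{-j}$.

All these constants are now fixed. Two parameters remain, a large $\Lambda$ and a small $\eta>0$. We write $o(1)$ for a quantity that is uniformly small once $\Lambda$ is sufficiently large and then $\eta$ is sufficiently small in terms of $\Lambda$. "Bounded" and $O(\cdot)$ refer to constants independent of both.

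**Step 2: The dual iteration.** Apply Lemma 2.6 with $\chi=1/\Lambda$ and $\Gamma=\Lambda^{N+2}$. Then $w^\pm(\varphi)=w(\varphi)+o(1)$. We work in the affine space
$$W:=(y^++\mathbb Re)\times\mathbb R^{N+4}$$
with origin $p:=(y^+,0)$, and restrict all gradients to it. Note that $\|p\|=o(1)$. Define the surjection $L=(L_*,L_0,\dots,L_N):W\to\mathbb R^{N+2}$ by
$$L_*x:=\frac{\sqrt{\mu\Lambda}}\eta\,a(x),\qquad L_kx:=\frac{t_{k+4}}{\eta\Lambda^{k/2}} .$$
It vanishes at $p$ and at all $w^\pm(\varphi)$.

Let $\Pi\subseteq W$ be a polytope in the domain of $G$ that contains all points of $W$ of norm at most $R/2$. Put $C_2:=\Pi\cap\ker L$.

By admissibility, $G-x^*\ge\psi(R/2)/2$ at points of norm $R/2$, whereas its value at $p$ is $o(1)$. So $h$ has a minimizer $x_0$ on $W$ of norm less than $R/2$. This is our starting point. It satisfies $\nabla G(x_0)=x^*$ on $W$.

Suppose the Bregman projection $x'$ of a point $x$ onto $C_2$ is interior to $\Pi$, as it always will be below. Then $\nabla G(x)-\nabla G(x')=L^{\mathsf T}v(x)$ for a unique $v(x)\in\mathbb R^{N+2}$. Write $q_{2i}=-L^{\mathsf T}\lambda$ and use $\nabla G(x_{2i})+q_{2i-1}=x^*-q_{2i}$. One cycle of (DB) becomes
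$$x=\operatorname*{argmax}_{z\in C_1}P_z(\lambda),\qquad\lambda^+=\lambda-v(x),\qquad\text{where }P_z(\lambda):=\lambda\cdot Lz-h(z). \tag{6}$$
The initial state is $\lambda=0$. We write $\lambda=(\alpha,\beta_0,\dots,\beta_N)$.

A point $x\in C_1$ is the maximizer in (6) exactly when
$$V(\lambda,x,z):=P_x(\lambda)-P_z(\lambda)-D(z,x)=\lambda\cdot(Lx-Lz)+\langle z-x,\nabla h(x)\rangle \tag{7}$$
is nonnegative for all $z\in C_1$. As $V$ is affine in $z$, it suffices to test the vertices.

For $w=w^\pm(\varphi)$ and bounded $\xi\in\mathbb R^{N+2}$, put
$$z(w,\xi):=\operatorname{argmin}\{D(x,w):x\in\Pi,\ Lx=\xi\}.$$
By (U), this point tends to $w$ as $\eta\to0$. It depends continuously on $\xi$. By the Lagrange multiplier rule, its Bregman projection onto $C_2$ is exactly $w$.

**Step 3: One cycle.** Say that $x\in W$ has *type $j$* if it is within $o(1)$ of the polygonal line through $w(0),w(\varphi_0),\dots,w(\varphi_N)$, and $\xi=Lx$ is bounded with
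$$\xi_*\le-\sigma_j,\qquad\xi_j\le-\kappa,\qquad\xi_k=0\quad(k>j).$$

**Lemma 3.4.** *Let $x$ have type $j$. The increment $\Delta\lambda=-v(x)$ is $o(1)$ and has the following properties.*

1. *$\Delta\beta_j$ is positive and of exact order $\eta^2\Lambda^j$. Also $\Delta\beta_k=0$ for $k>j$, $|\Delta\beta_k|\le o(1)\Delta\beta_j$ for $k<j$, and $\Delta\alpha\ge-o(1)\Delta\beta_j$.*
2. *If $x=z(w,\xi)$ with $w$ soft, then $|\Delta\alpha|\le o(1)\Delta\beta_j$.*
3. *If $x=z(w,\xi)$ with $w$ stiff, then $\Delta\alpha>0$ and $\Delta\beta_j\le o(1)\Delta\alpha$.*

*Proof.* As $\eta\to0$, the distance from $x$ to $C_2$ tends to zero. By (U), so does $\|x-x'\|$. In particular $x'$ is interior to $\Pi$. Formula (1) gives
$$v_k=c(x)\,\eta^2\Lambda^k\xi_k\qquad(0\le k\le N),$$
with $c(x)$ bounded above and away from zero. This proves the claims about the $\beta_k$, and shows that $\sum_{k=0}^Nv_k\xi_k=O(\eta^2\Lambda^j)$. Since $v\cdot\xi=\langle x-x',\nabla G(x)-\nabla G(x')\rangle=o(1)$, also $v_*=o(1)$.

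Write $x=(\bar x,\bar t)$ and $x'=(\bar x',0)$, where $\bar t=(t_4,\dots,t_{N+4})$. The gradient inequalities at $x$ and $x'$ give
$$v_*\xi_*\ge\big[G(\bar x,\bar t)-G(\bar x,0)\big]-\big[G(\bar x',\bar t)-G(\bar x',0)\big]=|\bar t|^2\int_0^1s\,\big(c(\bar x,s\bar t)-c(\bar x',s\bar t)\big)\,ds .$$
The right side is $o(1)\eta^2\Lambda^j$. Since $\xi_*\le-\sigma_j$, this proves the lower bound on $\Delta\alpha$.

If $w$ is soft, take $z:=w\pm(\eta\mu^{-1/2}e,0)$. Lemma 2.6 and convexity give
$$\eta^2\ge D(z,w)\ge v\cdot(Lz-\xi)=\pm\sqrt\Lambda\,v_*-v\cdot\xi .$$
Hence $(\sqrt\Lambda-|\xi_*|)\,|v_*|=O(\eta^2\Lambda^j)$, which proves claim 2.

If $w$ is stiff, Lemma 2.6 gives $v\cdot\xi\ge D(x,w)\ge\Lambda^{N+1}\eta^2\xi_*^2$. Hence $\Delta\alpha\ge\Lambda^{N+1}\eta^2\sigma_j/2$, which proves claim 3. □

**Step 4: The stages.** We run (6) in stages $j=0,\dots,N$. In stage $j$ we maximize only over the convex hull of two or three points $z_{j,r}$ of type $j$. Step 5 will show that the result is a single orbit of (DB).

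Let $\lambda^j=(\alpha^j,\beta^j_0,\dots,\beta_N^j)$ be the first state of stage $j$, with $\lambda^0=0$. Put $P_{j,r}:=P_{z_{j,r}}$ and
$$\tau_j:=\sigma_j(\alpha-\alpha^j)+\kappa\beta_j,\qquad T_0:=100\zeta,\qquad T_j:=3\kappa\quad(j\ge1).$$
The first state with $\tau_j\ge T_j$ is $\lambda^{j+1}$.

By Lemma 3.4, $\tau_j$ starts at $0$ and increases in each cycle by at least $\kappa\Delta\beta_j/2$ and at most $o(1)$. So each stage is finite, and $\lambda$ stays bounded. Summing the increments over stage $j$, we see that $\beta_k$ changes by $o(1)$ for $k<j$, that $\beta_k=0$ for $k>j$, and that $\alpha$ is nondecreasing up to a total error $o(1)$.

*Stage $0$.* Put $\xi^0:=(-\sigma_0,-\kappa,0,\dots,0)$ and
$$z_{0,2}:=z(w^-(0),2\xi^0),\qquad z_{0,1}:=z(w^+(\varphi_0),\xi^0).$$
By (3), $P_{0,2}=-2\tau_0+o(1)$ and $P_{0,1}=-\tau_0-3\zeta+o(1)$. By (7), the iterate is $z_{0,2}$ for $\tau_0\le2\zeta-o(1)$ and $z_{0,1}$ for $\tau_0\ge4\zeta+o(1)$. Lemma 3.4 gives
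$$\min(\tau_0,2\zeta)-o(1)\le\kappa\beta_0\le4\zeta+o(1). \tag{8}$$
In particular $\beta_0\ge1$ in all later stages.

*Stage $j\ge1$.* For $r=1,2,3$ put
$$\xi^{j,r}:=(-r\sigma_j,\ \gamma_{j,r},\ \underbrace{M,\dots,M}_{j-1},\ -r\kappa,\ 0,\dots,0)$$
and
$$z_{j,3}:=z(w^+(\varphi_{j-1}),\xi^{j,3}),\qquad z_{j,2}:=z(w^-(\varphi_j),\xi^{j,2}),\qquad z_{j,1}:=z(w^+(\varphi_j),\xi^{j,1}).$$
Let $\ell_j:=-103\zeta-6\kappa(j-1)$ and $(d_3,d_2,d_1):=(0,\kappa,3\kappa)$. Inductively, $P_{j-1,1}(\lambda^j)=\ell_j+o(1)$. We choose bounded numbers $\gamma_{j,r}$ such that
$$P_{j,r}(\lambda^j)=\ell_j-d_r+o(1). \tag{9}$$

For $r=1,2$, solve the linear equation $\lambda^j\cdot\xi^{j,r}-h(w(\varphi_j))=\ell_j-d_r$. For $r=3$, require the exact equation
$$\lambda^j\cdot(Lz_{j,3}-Lz_{j-1,1})=\big\langle z_{j,3}-z_{j-1,1},\,\nabla h(w^+(\varphi_{j-1}))\big\rangle . \tag{10}$$
Its left side is affine in $\gamma_{j,3}$, with bounded coefficients and slope $\beta^j_0\ge1$. Its right side is continuous in $\gamma_{j,3}$ and is $o(1)$ on bounded intervals. The intermediate value theorem gives a bounded solution, and this solution satisfies (9).

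Throughout stage $j$ we now have
$$P_{j,r}(\lambda)=\ell_j-d_r-r\tau_j+o(1). \tag{11}$$
In particular $P_{j,1}(\lambda^{j+1})=\ell_{j+1}+o(1)$, which continues the induction. The Bregman distances between the three points are at most $\kappa/20+o(1)$. So by (7) the iterate is
$$z_{j,3}\ \text{ if }\tau_j\le0.9\kappa,\qquad z_{j,2}\ \text{ if }1.1\kappa\le\tau_j\le1.9\kappa,\qquad z_{j,1}\ \text{ if }\tau_j\ge2.1\kappa . \tag{12}$$
Applying Lemma 3.4 in the first two ranges gives, for $j\geq1$,
$$\sigma_j(\alpha-\alpha^j)\ge\min(\tau_j,0.9\kappa)-o(1),\qquad\beta_j^{j+1}\ge0.8-o(1). \tag{13}$$

**Step 5: The stages form one orbit.** Let $C_1$ be the convex hull of $p$ and all the $z_{k,r}$. Then $p\in C_1\cap C_2$. Let $\lambda$ be a state of stage $j$ and $x$ its iterate. We must show $V(\lambda,x,z)\ge0$ for $z=p$ and for $z=z_{k,r}$ with $k\ne j$. Since $x$ is the maximizer within its stage,
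$$P_x(\lambda)\ge P_{j,1}(\lambda)=\ell_{j+1}+T_j-\tau_j+o(1). \tag{14}$$

*(a) The common point.* We have $Lp=0$ and $\ell_{j+1}\ge-109\zeta$. By (4) and (14), $V(\lambda,x,p)\ge200\zeta-109\zeta-o(1)>0$.

*(b) The change of stage.* For $i\ge1$, put $z':=z_{i-1,1}$, $z'':=z_{i,3}$ and $\xi:=Lz''-Lz'$. Both points project onto the same stiff point $w$. Thus $\nabla h(x)=\nabla h(w)+L^{\mathsf T}v(x)$ for $x\in\{z',z''\}$. By (7) and (10),
$$V(\lambda,z',z'')=(\lambda^i-\lambda^+)\cdot\xi,\qquad V(\lambda,z'',z')=(\lambda^+-\lambda^i)\cdot\xi ,$$
where in each formula $\lambda^+$ is the successor state for the respective iterate.

The vector $\xi$ is bounded and $\xi_*=\sigma_{i-1}-3\sigma_i>0$. By Lemma 3.4, each increment made at $z'$ or $z''$ has positive inner product with $\xi$. So the first expression is nonnegative during the final run of stage $i-1$ at $z'$. The second is nonnegative during the initial run of stage $i$ at $z''$.

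*(c) Earlier vertices, $k<j$.* After stage $k$, the coordinates $\beta_0,\dots,\beta_k$ change by $o(1)$. Hence
$$P_{k,r}(\lambda)=P_{k,r}(\lambda^{k+1})-r\sigma_k(\alpha-\alpha^{k+1})+o(1).$$
Here $P_{k,r}(\lambda^{k+1})\le\ell_{k+1}-s_{k,r}+o(1)$, where $s_{k,1}:=0$, $s_{0,2}:=97\zeta$, and $s_{k,r}:=\kappa$ otherwise.

If $k\le j-2$, apply (13) to the completed stage $k+1$. With (14) this gives
$$P_x-P_{k,r}\ge0.9Q\kappa-6\zeta-o(1),$$
which exceeds $D(z,x)\le K_0+o(1)$.

If $k=j-1$, use $P_x\ge\ell_j-3\tau_j-o(1)$ from (11) and $\sigma_j(\alpha-\alpha^j)\ge\tau_j/4-o(1)$ from (13). Then
$$P_x-P_{k,r}\ge s_{k,r}+(Q/4-3)\tau_j-o(1).$$
For $(k,r)=(0,2)$ this suffices by (5). In the other cases $D(z,x)\le\delta+o(1)$, so it suffices unless $r=1$ and $\tau_j\le0.9\kappa$. That case is covered by (12) and (b).

*(d) Later vertices, $k>j$, when $j\ge1$ or $\tau_0\ge5\zeta$.* In this range $\beta_0=\beta_0^k+o(1)$. By (9),
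$$P_{k,r}(\lambda)=\ell_k-d_r+r\sigma_k(\alpha^k-\alpha)-M\sum_{i=1}^{k-1}(\beta_i^k-\beta_i)+o(1). \tag{15}$$
Each summand is at least $-o(1)$. Since $\sigma_i(\alpha^{i+1}-\alpha^i)\le T_0+o(1)$ for all $i$,
$$3\sigma_k\alpha^k\le 3T_0/(Q-1)+o(1)\le\zeta+o(1). \tag{16}$$

If $k\ge j+2$, then $\beta_{k-1}=0$. By (13)–(16), $P_x-P_{k,r}\ge0.8M-\zeta-o(1)$, which exceeds $K_0+o(1)$.

If $k=j+1$, then $\sigma_j(\alpha^k-\alpha)\le T_j-\tau_j+o(1)$. By (14) and (15),
$$P_x-P_{k,r}\ge d_r+(T_j-\tau_j)/2-o(1),$$
while $D(z,x)\le\delta+o(1)$. This suffices unless $r=3$ and $T_j-\tau_j\le0.9\kappa$. In that case we are in the final run at $z_{j,1}$, and (b) applies.

*(e) Later vertices, when $j=0$ and $\tau_0\le5\zeta$.* Let $z=z_{k,r}$ with $k\ge1$, and put $\gamma:=\gamma_{k,r}$. The second form of (7) gives
$$V(\lambda,x,z)\ge-2\tau_0-\gamma\beta_0+\langle z-x,\nabla h(x)\rangle-o(1). \tag{17}$$
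We have $\gamma\beta_0^1=P_{k,r}(\lambda^1)+h(z)+r\sigma_k\alpha^1$. Apply (15) at $\lambda^1$, together with (3), (5), (13) and (16). This yields
$$\gamma\beta_0^1\le-98\zeta+o(1)\quad(k=1),\qquad\gamma\beta_0^1\le-0.8M+6b_0+o(1)\quad(k\ge2).$$
In particular $\gamma<0$.

If $\tau_0\le\zeta/2$, then $x=w(0)+o(1)$. By (3) the pairing in (17) is at least $2\zeta-o(1)$, and so $V\ge\zeta-o(1)$.

If $\zeta/2\le\tau_0\le5\zeta$, then $\beta_0\ge\beta_0^1/8-o(1)$ by (8). For $k=1$, (5) and (17) give $V\ge-10\zeta+12\zeta-\zeta-o(1)>0$. For $k\ge2$ we get $V\ge-10\zeta+0.1M-b_0-K_0-o(1)>0$.

This covers all cases. For large $\Lambda$ and then small $\eta$, the constructed iterates are the odd iterates of (DB) for $C_1$, $C_2$ and $x_0$. They pass through $z_{0,1},\dots,z_{N,1}$ in this order, and $z_{j,1}=w(\varphi_j)+o(1)$. Since $\|w(\pi)-w(\pi/2)\|=\sqrt2\rho$, there are $n$ $\rho$-fluctuations. This proves Proposition 3.3. □

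### 3.3. The characterization

*Proof of Theorem 1.2.* The space $X$ is infinite-dimensional. After a translation and the subtraction of an affine function, Lemma 2.4 applies to $B$ and gives a radial function $G$. Fix an admissible $\rho$ and put $\varepsilon:=\rho/5$. By Lemma 2.5, $G$ is degenerate at $\rho$.

Given $n$, Proposition 3.3 provides $C_1,C_2,x_0$ whose orbit for $G$ has $n$ $\rho$-fluctuations. These involve only finitely many iterates. The sets $S_iC_1$ and $S_iC_2$ are intersecting polytopes in $B$. Their orbit for $f$, started at $S_ix_0$, is the image under $S_i$ of an orbit for $f\circ S_i$. By Lemmas 2.3 and 2.4, it has $n$ $\varepsilon$-fluctuations for some $i$. □

**Corollary 3.5.** *For a real reflexive Banach space $X$ the following are equivalent.*

1. *$X$ is isomorphic to a Hilbert space.*
2. *Some $f$ satisfies (U) on a ball and has a fluctuation bound of order $m/\varepsilon^2$ there.*
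3. *Some $f$ satisfies (U) on a ball $B$ and, for each $\varepsilon>0$, the number of $\varepsilon$-fluctuations is bounded over all starting points and pairs of intersecting polytopes in $B$.*

*Proof.* For $1\Rightarrow2$, apply Proposition 3.2 to half the square of an equivalent Hilbert norm. The implication $2\Rightarrow3$ is immediate, and $3\Rightarrow1$ is Theorem 1.2. □

In particular, on an infinite-dimensional $L^p$ space with $1<p<\infty$ and $p\ne2$, no function satisfying (U) has a fluctuation bound. There is also a characterization for individual functions.

**Theorem 3.6.** *Let $f$ satisfy (U) on a ball about $z$. The following are equivalent.*

1. *$f$ satisfies (C1) and (C2) on some ball about $z$.*
2. *The function $(x,t)\mapsto f(x)+|t|^2/2$ on $X\times\ell_2$ has a fluctuation bound on some ball about $(z,0)$.*

*Proof.* Conditions (C1) and (C2) pass to the extended function, so Proposition 3.2 gives $1\Rightarrow2$.

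Assume 2. On a sufficiently small ball, $G(y,t):=D_f(z+y,z)+|t|^2/2$ is a radial function with a fluctuation bound. By Proposition 3.3, both (D1) and (D2) fail at an admissible $\rho$. Here $F_\rho$ and $H$ both equal $D_f(z+\cdot,z)$ up to constants. Integrating along segments gives $\theta,K>0$ with
$$\theta\|x-y\|^2\le D_f(x,y)\le K\|x-y\|^2\quad\text{near }z .$$
This contains (C1). On a smaller ball, for $\|k\|=\|x-y\|$, the three-point identity gives
$$\langle k,\nabla f(x)-\nabla f(y)\rangle\le D_f(x+k,y)\le4K\|x-y\|^2,$$
which is (C2). □

For example, $|s|^p+|t|^2/2$ on $\mathbb R\times\ell_2$ has no fluctuation bound near $0$ if $1<p<\infty$ and $p\ne2$. One non-quadratic coordinate is enough to destroy the bound.

### 3.4. The special case of an Orlicz space

Put $\omega(t):=1/\log(e+1/t)$ for $t>0$, and $\omega(0):=0$. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(t)=\omega(|t|)$. Let $X$ be the Orlicz sequence space $\ell_\Phi$ with the Luxemburg norm, and put $f(x):=\sum_i\Phi(x_i)$.

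**Theorem 3.7.** *On every ball $B$ of $\ell_\Phi$, the function $f$ satisfies (U) and has no fluctuation bound. Nevertheless,* (DB) *has a uniform rate of metastability on $B$. More precisely, for all $m$ and $\varepsilon$ there is $K\in\mathbb N$ with the following property. Given $g:\mathbb N\to\mathbb N$, put*
$$n_0:=m,\qquad n_{i+1}:=(n_i+g(n_i))^K .$$
*For every $x_0\in B$ and all closed convex $C_1,\dots,C_m\subseteq B$ with a common point, there is $i\le K$ such that $x_{n_i},\dots,x_{n_i+g(n_i)}$ are $\varepsilon$-close to each other.*

*Proof.* The function $\omega$ is increasing and satisfies $\omega(st)\ge\omega(s)\omega(t)/2$. Consequently $\Phi(t)\asymp t^2\omega(|t|)$, and $\Phi(st)\ge s^2\omega(s)\Phi(t)/2$ for $s>0$.

Both $\Phi$ and its conjugate satisfy the $\Delta_2$ condition, so $X$ is reflexive [12, Chapter 4]. All signed sums of $n$ distinct unit basis vectors have norm $1/\Phi^{-1}(1/n)=o(\sqrt n)$. By the parallelogram law, $X$ is not isomorphic to a Hilbert space.

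We have $\omega(|s|)t^2\le\omega(|s|)s^2+\omega(|t|)t^2$. So the forms $k\mapsto\sum_i\Phi''(x_i)k_i^2$ are uniformly bounded for $x$ in a bounded set. Thus (C2) holds on bounded sets.

Next, $|s+\tau t|\ge|t|/8$ on a set of $\tau\in[0,1/2]$ of measure at least $1/4$. Taylor's formula gives $D_\Phi(s+t,s)\ge c\,\Phi(t)$, and therefore
$$D_f(x,y)\ge c\,f(x-y)\ge\frac c2\|x-y\|^2\,\omega(\|x-y\|). \tag{18}$$
So $f$ is a supercoercive, hence co-finite, Legendre function satisfying (U). Theorem 1.2 excludes a fluctuation bound.

For metastability, let $b$ bound $D_f$ on $B$. Optimize over $\|k\|\le1$ in
$$0\le D_f(x+k,y)=D_f(x+k,x)+D_f(x,y)+\langle k,\nabla f(x)-\nabla f(y)\rangle,$$
using (C2) on a larger ball. This shows that $\|\nabla f(x)-\nabla f(y)\|^2\le AD_f(x,y)$ on $B$ for some constant $A$. Lemma 3.1 and the Cauchy–Schwarz inequality now give, for $s\ge m$ and $l\le s$,
$$D_f(x_s,x_l)\le E_s-E_l+\sqrt{Abs}\sum_{j\in I_s}a_j . \tag{19}$$

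Choose $\varepsilon'>0$ such that $D_f(x,y)\le2\varepsilon'$ implies $\|x-y\|\le\varepsilon/2$. Call $s$ *good* if the last term of (19) is at most $\varepsilon'$.

If $s\ge m$ is not good, then some $j\in I_s$ has $a_j\ge\varepsilon'/(m\sqrt{Abs})$. By (18), $E_s-E_{s-m}\ge c'/(s\log s)$, where $c'>0$ depends only on $B$, $m$ and $\varepsilon$. On the other hand,
$$\sum_{s\ge m}(E_s-E_{s-m})\le mb,\qquad\sum_{s=n}^{n^K}\frac1{s\log s}\ge\log K\quad(n\ge2).$$
Take $K>\max(e^{mb/c'},\,b/\varepsilon')$. Then every interval $[n,n^K]$ with $n\ge m$ contains a good index.

Some $i\le K$ satisfies $E_{n_{i+1}}-E_{n_i}\le\varepsilon'$. Take a good $s\in[n_i+g(n_i),n_{i+1}]$. By (19), every $x_l$ with $n_i\le l\le n_i+g(n_i)$ is within $\varepsilon/2$ of $x_s$. □

## 4. Conclusions

Among Bregman functions that are uniformly convex and uniformly smooth on a ball, a fluctuation bound for Dykstra's algorithm is available exactly on spaces isomorphic to a Hilbert space. In this sense, the restriction implicit in the hypotheses of [16] belongs to the algorithm and cannot be removed by a different proof or a different function. Uniform metastability is a strictly weaker property of the algorithm, as the Orlicz example shows.

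Theorem 1.2 concerns finite parts of orbits and does not assert that any single orbit diverges. It also makes no claim about functions that satisfy (U) on no ball.
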